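# Two-Round Parallel Joins for Relations of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The κ-Join algorithm of Frisk, Fan and Koutris evaluates a join of $n\ge p^3$ tuples on $p$ machines with load $\tilde O(n/p^{1/\kappa})$. Its number of rounds depends on the query, and its guarantee treats every relation as if it were the largest one. We improve both aspects under the same assumption $n\ge p^3$. We give a randomized algorithm that evaluates any fixed join query in two rounds, with no precomputed statistics, and with load $\tilde O(L^*+n/p)$. The quantity $L^*$ is defined by linear programs in the individual relation sizes. It never exceeds $n/p^{1/\kappa}$ and can be smaller by a power of $p$. We also show that this load is worst-case optimal among all constant-round algorithms, up to polylogarithmic factors, whenever $p\le n^\epsilon$ and all relation sizes are at least $n^{1-\epsilon}$. Here $\epsilon>0$ depends only on the query.

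## 1 Introduction

In the massively parallel computation (MPC) model [4], $p$ machines hold an input of $n$ tuples and communicate in synchronous rounds. An algorithm has two costs: its number of rounds, and its *load*, the largest amount of data delivered to one machine in one round.

For one round, Koutris, Beame and Suciu [17] determined the worst-case load of a join as a function of the individual relation sizes. For equal sizes it is $n/p^{1/\psi^*}$, where $\psi^*$ is the edge quasi-packing number. Further rounds help. The load $n/p^{1/\rho^*}$, with $\rho^*$ the fractional edge cover number, is optimal for binary relations [16] and for acyclic queries [12, 13], although some cyclic queries need more [1, 13]. The best general upper bound is due to Frisk, Fan and Koutris [9], who improved on [2, 18]. Their κ-Join algorithm has load $\tilde O(n/p^{1/\kappa})$ for $n\ge p^3$, where $\kappa$ is the reduced quasi vertex-cover of the query.

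This leaves two questions. The first is how many rounds are needed. Even for cliques, it was asked in [17] whether two rounds suffice for the optimal load. The second is how the load depends on the individual sizes. The AGM bound [3] answers the analogous question for sequential joins, but to our knowledge no counterpart is known for multi-round evaluation of general queries.

**Our Contributions.** We define a quantity $L^*=L^*(\mathcal H,\mathbf N,p)$ from the query hypergraph $\mathcal H$ and the vector $\mathbf N$ of relation sizes. It satisfies $L^*\le n/p^{1/\kappa}$. For every fixed query we prove the following.

1. If $n\ge p^3$, two rounds suffice for load $\tilde O(L^*+n/p)$, with high probability (Theorem 4.5). The sizes are arbitrary, and the machines initially know neither the sizes nor any degrees.
2. If only $n\ge p^{1+\delta}$ for a constant $\delta>0$, the same load is achievable in $O(1)$ rounds (Proposition 4.6).
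3. There is an $\epsilon>0$ such that, if $p\le n^\epsilon$ and every entry of $\mathbf N$ is at least $n^{1-\epsilon}$, then every constant-round algorithm needs load $\tilde\Omega(L^*)$ on some instance with sizes at most $\mathbf N$ (Theorem 5.6). The algorithm need not be tuple-based.

For $p\le n^\epsilon$, the last item includes every size vector whose entries are at least $n/p$. The sizes it leaves out are those where some relation can be broadcast within linear load.

**Technical Overview.** We keep two ideas from κ-Join. The data is partitioned by degrees, and a relation that HyperCube does not spread thinly enough is filtered through a *guard* relation that it does spread thinly enough.

The choice of shares is new. κ-Join adds up vertex covers greedily. With unequal sizes, it matters which of several possible guards is used, and the best one depends on the shares of the heavy variables. We obtain the shares from an equilibrium of a game in which one player picks shares and the other puts prices on the relations. If the equilibrium needed more than $p$ machines, the prices would contradict the definition of $L^*$.

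To use only two rounds, we prepare all possible semijoins before the shares are known. Each machine announces its locally frequent keys and forwards the tuples of every other key to a meeting point. The announcements determine the shares. In the second round, the meeting points filter tuples and deliver them to their final destinations.

For the lower bound, we need variables that behave as if they were independent, although the relations over them are much smaller than Cartesian products. We build them from random flags of subspaces, with field sizes chosen to fit $\mathbf N$.

**Comparison to State of the Art.** κ-Join uses a query-dependent number of partitioning rounds followed by four more. Theorem 4.5 implies its load bound in two rounds in total, and improves the bound polynomially for some unequal sizes (Example 1). For binary relations, earlier optimal algorithms used seven and then three rounds (see [19]). In particular, we answer the question on cliques from [17] for $n\ge p^3$. The one-round lower bound of [17] shows that, in their model, the second round cannot be dropped: the $k$-clique has $\psi^*=k-1$ and $\kappa=k/2$. The equal-size case of Theorem 5.6 gives the lower bound conjectured in [9], for $p\le n^\epsilon$.

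**Other Related Work.** Guarantees finer than the total input size are known for special classes. These include instance-optimal algorithms for r-hierarchical queries [15] and instance-dependent bounds for acyclic queries [12]. Our lower bound borrows from the theory of high-dimensional expanders. The notion of near-independence is that of Gur, Lifshitz and Liu [10], and flags of nearly middle dimension form the sparse complex studied by Hopkins and Ray [11].

**Paper Organization.** Section 2 fixes notation and Section 3 defines $L^*$. Section 4 contains the algorithms and Section 5 the lower bound. Three routine proofs are in the appendix.

## 2 Preliminaries

A query is a hypergraph $\mathcal H=(V,E)$ with nonempty edges and no isolated vertices. An instance has a relation $R_e$ over each $e\in E$. An *answer* is a tuple $t$ over $V$ with $t[e]\in R_e$ for all $e$. We write $N_e=|R_e|\ge1$ and $n=\sum_eN_e$, and assume $2\le p\le n$. Constants may depend on $\mathcal H$, and a tilde hides factors polylogarithmic in $n$.

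**Hypergraphs and Measures.** For nonnegative edge weights $u$ and vertex weights $v$, let
$$u(x)=\sum_{e\ni x}u_e,\qquad |u|=\sum_eu_e,\qquad v(A)=\sum_{x\in A}v_x .$$
The *trace* of $e$ on $S\subseteq V$ is $e\cap S$. A trace is *maximal* if it is nonempty and not strictly contained in another trace. The maximal traces are the edges of $\mathsf{red}(\mathcal H[S])$. Let $\tau^*$ denote the common optimum of fractional edge packing and fractional vertex cover. The measure of [9] is
$$\kappa=\max_{S\subseteq V}\tau^*(\mathsf{red}(\mathcal H[S])).$$

**The MPC Model.** Each machine starts with $O(n/p)$ tuples, placed arbitrarily. Local computation is free and the machines share random bits. As in [9], a machine is charged for what it receives. We also count its initial tuples, so the load is always at least $n/p$. A value or a counter occupies one word. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$.

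An algorithm is *tuple-based* if a machine outputs $t$ only after it has obtained every input tuple $t[e]$.

**The HyperCube Algorithm.** Given integer shares $p_x\ge1$, a *cell* is a point $c\in\prod_x[p_x]$. Choose independent uniformly random functions $h_x$ into $[p_x]$. A tuple $t$ *hits* $c$ if $h_x(t[x])=c_x$ for every variable $x$ of $t$. We use the following form of the load analysis of [5], proved in the appendix.

**Lemma 2.1.** *Let $T$ be a set of tuples over $A$. Suppose that for each $U\subseteq A$, including $U=\emptyset$, each tuple over $U$ has at most $B\prod_{x\in A\setminus U}p_x$ extensions in $T$. Then, with high probability, a given cell is hit by $\tilde O(B)$ tuples of $T$.*

## 3 A Measure for Unequal Sizes

Our measure combines a packing condition on one set of variables with a covering condition on another.

**Definition 3.1.** A *certificate* $(S,u,v)$ consists of a set $S\subseteq V$, edge weights $u\ge0$, and vertex weights $v\ge0$ with $v(V)=1$, such that:

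- **(C1)** if $u_e>0$, then $e\cap S$ is a maximal trace;
- **(C2)** if $x\in S$, then $u(x)\le1$;
- **(C3)** if $v_x>0$, then $u(x)\ge1$.

An edge $f$ is *active* if $f\cap S=e\cap S$ for some $e$ with $u_e>0$. Define
$$L^*(\mathcal H,\mathbf N,p)=\max_{(S,u,v)}\ \min_{f\text{ active}}\ \frac{N_f}{p^{v(f)}} .$$
The inner minimum is the *value* of the certificate.

Note that $v$ may put weight outside $S$. Every certificate has $u_e\le1$ for all $e$, and $1\le|u|\le\kappa$.

The *type* of a certificate is the triple $(S,C,F)$, where $C=\{x:u(x)\ge1\}$ and $F$ is the set of active edges. There are finitely many types, and for each one the best $v$ solves a linear program in the numbers $\log_pN_f$. Hence the maximum exists. We may also fix one $u$ per type, independently of $\mathbf N$ and $p$. Clearly $L^*$ is nondecreasing in $\mathbf N$ and is at least $\min_eN_e/p$.

**Lemma 3.2.** *We have $L^*\le(\max_eN_e)/p^{1/\kappa}$, with equality when all sizes are equal.*

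*Proof.* By (C3), every certificate satisfies
$$1\le\sum_xv_xu(x)=\sum_eu_ev(e)\le|u|\max_{f\text{ active}}v(f).\tag{1}$$
Since $|u|\le\kappa$, the inequality follows.

For equality, let $S$ attain $\kappa$. Take an optimal edge packing and an optimal vertex cover $w$ of $\mathsf{red}(\mathcal H[S])$. Define $u$ by giving the weight of each trace to one edge with that trace, and let $v=w/\kappa$, extended by zero. Complementary slackness gives (C3), and it gives $v(f)=1/\kappa$ for every active $f$. ∎

**Example 1.** Consider the edges
$$e_1=\{a,b,x\},\quad e_2=\{b,c\},\quad e_3=\{a,c\},\quad e_4=\{x,z\},\quad e_5=\{z\}.$$
Let the first four relations have size $N$ and the last have size $N/p^{1/4}$. Take $S=\{a,b,c,z\}$, all $u_e=1/2$, and
$$(v_a,v_b,v_c,v_x,v_z)=\tfrac1{20}(2,2,7,5,4).$$
This certificate has value $N/p^{9/20}$, and the appendix shows that it is optimal. Here $\kappa=5/2$, so κ-Join guarantees only $N/p^{8/20}$. Certificates with $v$ supported in $S$ have value at most $N/p^{10/20}$. Thus weights outside $S$, which play no role for equal sizes, are needed in general.

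## 4 Upper Bound

### 4.1 Partitioning in One Round

A *key* is a tuple over a nonempty set of variables. Keys over different sets are distinct. For a key $k$ over $U\subseteq e$, let $d_e(k)$ be the number of its extensions in $R_e$. Let $h_0$ be a random function from keys to machines.

> **Round 1.** For each $e$, machine $i$ broadcasts the number $m_{i,e}$ of tuples of $R_e$ that it holds. For each nonempty $U\subseteq e$, it groups these tuples by their projection $k$ on $U$.
>
> - If a group has more than $m_{i,e}/p$ tuples, the machine broadcasts $e$, $k$ and the size of the group.
> - Otherwise, it sends a copy of the group to machine $h_0(k)$.

A key is *announced* if some machine broadcasts it for some relation. Let $\hat d_e(k)$ be the sum of the group sizes broadcast for $e$ and $k$. After the round, all machines know $\mathbf N$ and every $\hat d_e$.

**Lemma 4.1.** *Round 1 has load $\tilde O(n/p+p^2)$ with high probability. Moreover:*

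1. *there are $O(p^2)$ announced keys;*
2. *$\hat d_e(k)\le d_e(k)\le\hat d_e(k)+N_e/p$;*
3. *if $k$ is not announced, then machine $h_0(k)$ holds every input tuple that extends $k$.*

*Proof.* A machine announces fewer than $p$ groups for each pair $(e,U)$. This gives item 1 and bounds the broadcast load. The groups of $R_e$ forwarded for $k$ have total size at most $\sum_im_{i,e}/p=N_e/p$, which gives item 2. Item 3 holds by construction.

Each key attracts at most $n/p$ tuples, and $O(n)$ tuples are forwarded in total. Keys are hashed independently, so a Chernoff bound gives $O((n/p)\log n)$ forwarded tuples per machine. ∎

Define the *level* of $k$ in $e$ by
$$\lambda_e(k)=\begin{cases}\lfloor\log_2(N_e/\hat d_e(k))\rfloor&\text{if }\hat d_e(k)\ge N_e/p,\\ \infty&\text{otherwise.}\end{cases}$$
By item 2,
$$\frac{N_e}{2^{j+1}}\le d_e(k)\le\frac{2N_e}{2^j}\ \text{ if }\lambda_e(k)=j<\infty,\qquad d_e(k)\le\frac{2N_e}p\ \text{ if }\lambda_e(k)=\infty.\tag{2}$$

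A *profile* $\theta$ assigns an element of $\{0,\dots,\lfloor\log_2p\rfloor,\infty\}$ to every pair $(e,U)$ with $\emptyset\ne U\subseteq e$. There are $\tilde O(1)$ profiles. A tuple $t$ over $A\subseteq e$ *fits* $\theta$ in $e$ if $\lambda_e(t[U])=\theta(e,U)$ for all nonempty $U\subseteq A$. For each answer $t$ there is exactly one profile such that every $t[e]$ fits it in $e$.

### 4.2 Shares from an Equilibrium

Frequent keys limit the shares that HyperCube can use. We express these limits as *caps*: constraints $v(U)\le b$ with $U\ne\emptyset$ and $b\ge0$. If $v$ satisfies a family of caps, a variable is *heavy* if it occurs in a cap that holds with equality.

The next lemma takes the place of the greedy construction and the guard lemma of [9].

**Lemma 4.2.** *For every finite family of caps there is a $v\ge0$ that satisfies the caps, has $v(V)\le1$, and has the following property. Let $H$ be its set of heavy variables. For each edge $e\not\subseteq H$ there is an edge $f$, called the guard of $e$, with*
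$$e\setminus H\subseteq f\qquad\text{and}\qquad N_f/p^{v(f)}\le L^*.$$

*Proof.* Put $a_f=\log_p(N_f/L^*)$ for $f\in E$, and $a_\emptyset=0$. Add an auxiliary cap $v_x\le2$ for each $x$. Let $P$ be the nonempty compact convex set of all $v\ge0$ that satisfy the caps.

For $v\in P$, let $s_x\in[0,2]$ be the least slack $b-v(U)$ of a cap with $x\in U$. It is continuous in $v$. Write $s(A)=\sum_{x\in A}s_x$. For $\eta>0$ and $e\in E$, define the continuous function
$$\phi_e(v)=\eta\big(s(e)-3|V|\big)+\min_{f\in E\cup\{\emptyset\}}\Big(a_f-v(f)+\frac{s(e\setminus f)}\eta\Big).$$
The minimum measures how far $e$ is from having a guard. The first term breaks ties between nested traces.

*The game.* One player chooses $v\in P$ to maximize $\sum_x(u(x)-1)v_x$. The other chooses $u\in[0,2]^E$ to maximize $\sum_eu_e\phi_e(v)$. Both payoffs are continuous, and each is linear in the player's own choice. The best-response correspondence therefore has a closed graph and nonempty convex values. By Kakutani's fixed-point theorem [6], some pair $(u,v)$ consists of mutual best responses. Fix such a pair and let $S=\{x:s_x>0\}$.

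*The equilibrium satisfies (C1)–(C3).* If $x\in S$, the first player could increase $v_x$ slightly, so $u(x)\le1$. If $v_x>0$, that player could decrease $v_x$, so $u(x)\ge1$. This gives (C2) and (C3).

If $e\cap S=\emptyset$, the choice $f=\emptyset$ shows that $\phi_e(v)<0$. If $e\cap S\ne\emptyset$, then $u_e\le1<2$ by (C2), and the optimality of $u$ forces $\phi_e(v)\le0$. Also, $\phi_e(v)<0$ forces $u_e=0$. Thus
$$\phi_e(v)\le0\ \text{ for all }e,\qquad\phi_e(v)=0\ \text{ whenever }u_e>0.\tag{3}$$

Let $u_e>0$. Then $e\cap S\neq\emptyset$. Suppose that $e\cap S\subsetneq e'\cap S$. Then $s(e)<s(e')$, and $s(e\setminus f)\le s(e'\setminus f)$ for every $f$. Hence $\phi_{e'}(v)>\phi_e(v)=0$, contradicting (3). This gives (C1).

*The equilibrium has $v(V)<1$.* Let $f\cap S=e\cap S$ with $u_e>0$. Then $s(e\setminus f)=0$, so
$$0=\phi_e(v)\le-\eta|V|+a_f-v(f).$$
Thus $v(f)<a_f$, that is, $N_f/p^{v(f)}>L^*$. If $v(V)\ge1$, then $(S,u,v/v(V))$ would be a certificate of value greater than $L^*$. Hence $v(V)<1$.

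*The limit.* By (3), every $e$ has some $f(e)\in E\cup\{\emptyset\}$ with
$$a_{f(e)}-v(f(e))+s(e\setminus f(e))/\eta\le3|V|\eta .$$
Let $\eta\to0$ along a sequence on which all $f(e)$ are constant and $v$ converges. The limit $v\in P$ satisfies
$$v(V)\le1,\qquad v(f(e))\ge a_{f(e)},\qquad s(e\setminus f(e))=0 .$$
No auxiliary cap is tight, so $e\setminus f(e)\subseteq H$. If $e\not\subseteq H$, it follows that $f(e)\ne\emptyset$ and that $f(e)$ guards $e$. ∎

The fixed point is needed only for existence. To find $v$, try every choice of tight caps and guards. Each of these constantly many choices is a linear feasibility problem.

**Example 2.** We continue Example 1. With no caps, take $v_x=v_c=9/20$ and all other weights zero. Then $e_4$ guards $e_5$. Under the cap $v_x\le0$, take $v_a=v_b=v_c=9/40$ and $v_z=1/5$. Now $x$ is heavy, and the smaller relation $e_5$ guards $e_4$. In both cases the remaining edges guard themselves.

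### 4.3 What a Cell Contains

Fix a profile $\theta$. For each finite $\theta(e,U)$, impose the cap $p^{v(U)}\le2^{\theta(e,U)}$. Choose $v$, $H$ and the guards from Lemma 4.2 by a fixed rule. Use the shares $p_x=\lfloor p^{v_x}\rfloor\ge p^{v_x}/2$. There are at most $p$ cells, and we place them on distinct machines. None of these choices depends on the hash functions.

By (2), the caps, and $v(V)\le1$, every tuple $k$ over $U\subseteq e$ that fits $\theta$ in $e$ satisfies
$$d_e(k)\le2N_e/p^{v(U)}.\tag{4}$$
This includes the empty tuple, whose degree is $N_e$.

For each $x\in H$, fix a pair $(e_x,U_x)$ with $x\in U_x$ whose cap is tight. Let $K_x$ be the set of keys over $U_x$ that fit $\theta$ in $e_x$. These keys have finite level, so they were announced. Every machine can therefore compute, for each cell $c$, the set
$$\mathrm{Val}_x(c)=\{k[x]:k\in K_x\text{ hits }c\}.$$

**Lemma 4.3.** *With high probability, for all profiles $\theta$ and all their cells $c$:*

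1. *for each guard $f$, only $\tilde O(L^*)$ tuples of $R_f$ fit $\theta$ in $f$ and hit $c$;*
2. *for each $x\in H$, we have $|\mathrm{Val}_x(c)|=\tilde O(1)$.*

*Proof.* By (4), Lemma 2.1 applies to the fitting tuples of $R_f$ with $B=O(N_f/p^{v(f)})=O(L^*)$. This gives item 1.

For item 2, write $(e,U)=(e_x,U_x)$. Since the cap is tight, (2) gives $d_e(k)\ge N_e/(2p^{v(U)})$ for every $k\in K_x$. A tuple over $U'\subseteq U$ with an extension in $K_x$ fits $\theta$ in $e$. By (4), it has at most $4p^{v(U\setminus U')}$ such extensions. So Lemma 2.1 applies to $K_x$ with $B=O(1)$. A union bound over profiles and cells completes the proof. ∎

### 4.4 The Two-Round Algorithm

For a cell $c$ of the profile $\theta$, let $R_e(c)$ be the set of $t\in R_e$ that fit $\theta$ in $e$, hit $c$, and have $t[x]\in\mathrm{Val}_x(c)$ for all $x\in e\cap H$. After Round 1, any machine that holds a tuple of $R_e$ can test whether it is in $R_e(c)$.

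> **Round 2.** For each profile, each of its cells $c$, each edge $e$ and each $t\in R_e(c)$, let $k=t[e\setminus H]$.
>
> - **(a)** If $e\subseteq H$ or $k$ is announced, the original holder of $t$ sends it to $c$.
> - **(b)** Otherwise, let $f$ be the guard of $e$. Machine $h_0(k)$ sends $t$ to $c$ if some tuple of $R_f(c)$ extends $k$.
>
> Each cell outputs the join of the tuples sent to it.

By Lemma 4.1(3), the machine in step (b) holds $t$ and all extensions of $k$ in $R_f$. It can therefore perform the test locally.

### 4.5 Correctness and Load Analysis

**Lemma 4.4.** *The algorithm outputs every answer exactly once, and outputs nothing else.*

*Proof.* Cells join input tuples, so they output only answers. An answer $t$ can be output only by the cell $c$ that it hits in its own profile. For each $x\in H$, the key $t[U_x]$ lies in $K_x$ and hits $c$, so $t[x]\in\mathrm{Val}_x(c)$. Hence $t[e]\in R_e(c)$ for every $e$. In case (a), $t[e]$ is sent unconditionally. In case (b), it is sent because $t[f]\in R_f(c)$ extends $t[e\setminus H]$. ∎

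**Theorem 4.5.** *Every join query can be computed in two rounds, without prior statistics, with load $\tilde O(L^*+n/p+p^2)$ with high probability. If $n\ge p^3$, the load is*
$$\tilde O(L^*+n/p)\le\tilde O(n/p^{1/\kappa}).$$

*Proof.* Lemma 4.1 handles Round 1. For Round 2, fix a cell $c$ and an edge $e$. By Lemma 4.3(2), a tuple $k$ over $e\setminus H$ has at most
$$\prod_{x\in e\cap H}|\mathrm{Val}_x(c)|=\tilde O(1)$$
extensions in $R_e(c)$. Step (a) involves $O(p^2)$ tuples $k$, by Lemma 4.1(1). Step (b) sends tuples for at most $|R_f(c)|=\tilde O(L^*)$ keys $k$, by Lemma 4.3(1). Each machine hosts at most one cell per profile, hence $\tilde O(1)$ cells. The last claim follows from $p^2\le n/p$ and Lemma 3.2. ∎

### 4.6 More Machines

The term $p^2$ comes from the announcements, and further rounds remove it. We use the following primitives from [14]. On at most $M$ tuples, where $M\ge p^{1+\delta}$, one can attach to each tuple the frequency of its key, remove duplicates, or compute a semijoin, in $O(1)$ rounds with load $O(M/p)$.

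**Proposition 4.6.** *If $n\ge p^{1+\delta}$ for a constant $\delta>0$, every join query can be computed in $O(1)$ rounds with load $\tilde O(L^*+n/p)$, with high probability.*

*Proof.* Compute $\mathbf N$ and broadcast it. Attach to each tuple the degrees of its projections, and define levels using $\hat d_e=d_e$. Lemma 4.3 still holds.

For each profile, form the sets $K_x$ without duplicates. Send their keys, and the fitting tuples of every guard, to the cells they hit.

For each edge $e$, a cell $c$ now forms *candidate* tuples over $e$. On $e\setminus H$, if this set is nonempty, a candidate agrees with a received tuple of the guard of $e$. On each $x\in e\cap H$, it takes a value in $\mathrm{Val}_x(c)$. There are $\tilde O(L^*+1)$ candidates per machine. Tag them with their cells, semijoin them with $R_e$, and return the survivors to be joined locally. This has load $\tilde O(L^*+n/p)$. As in Lemma 4.4, all projections of an answer are candidates in its cell. ∎

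## 5 A Matching Lower Bound

We now turn a certificate into a hard instance. The variables outside $S$ will be independent, with small domains. The variables in $S$ will be nearly independent, with projections of prescribed sizes.

### 5.1 Nearly Independent Variables

All random variables in this section have finite support. The *maximal correlation* of $Y$ and $Z$ is the least $\gamma\ge0$ such that
$$\mathrm{Cov}(F(Y),G(Z))\le\gamma\sqrt{\mathrm{Var}\,F(Y)\cdot\mathrm{Var}\,G(Z)}$$
for all real functions $F,G$. We use Witsenhausen's theorem [20]: for mutually independent pairs $(Y_j,Z_j)$, the maximal correlation of $(Y_j)_j$ and $(Z_j)_j$ is the largest of the individual ones.

**Definition 5.1** ([10])**.** A random tuple $X=(X_x)_{x\in S}$ is *$\gamma$-product* if, conditioned on any possible values of any set of coordinates, every two remaining coordinates have maximal correlation at most $\gamma$.

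Finner's inequality for independent variables [7] holds approximately for such tuples. The proof follows the usual induction and tracks the error.

**Lemma 5.2.** *Let $X$ be $\gamma$-product. For $i=1,\dots,m$, let $\mathcal E_i$ be an event determined by $X[g_i]$, where $g_i\subseteq S$. Let $0<u_0\le u_i\le1$, and suppose that $\sum_{i:x\in g_i}u_i\le1$ for every $x\in S$. Then*
$$\Pr\Big[\bigcap_i\mathcal E_i\Big]\le\prod_i\Pr[\mathcal E_i]^{u_i}+m|S|(|S|\gamma)^{u_0}.$$

*Proof.* We use induction on $|S|$. The case $S=\emptyset$ is trivial. Fix $x\in S$, let $\alpha_i=\Pr[\mathcal E_i\mid X_x]$, and put $\xi=(|S|\gamma)^{u_0}$. Given $X_x$, the other coordinates are $\gamma$-product, so
$$\Pr\Big[\bigcap_i\mathcal E_i\Big]\le\mathbb E\prod_i\alpha_i^{u_i}+m(|S|-1)\xi .$$

Suppose that $x\notin g_i$. Reveal the coordinates of $g_i$ one at a time, and write $\mathbf 1_{\mathcal E_i}-\Pr[\mathcal E_i]=\sum_j\Delta_j$ as the resulting sum of martingale differences. Given the first $j-1$ coordinates, $\Delta_j$ is a mean-zero function of the $j$-th, bounded by $1$ in absolute value. Definition 5.1 and the law of total variance give $\mathbb E[\Delta_j\alpha_i]\le\gamma\sqrt{\mathrm{Var}\,\alpha_i}$. Therefore
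$$\mathrm{Var}\,\alpha_i=\sum_j\mathbb E[\Delta_j\alpha_i]\le|S|\gamma\sqrt{\mathrm{Var}\,\alpha_i},$$
and hence
$$\mathbb E\big|\alpha_i^{u_i}-\Pr[\mathcal E_i]^{u_i}\big|\le\mathbb E\big|\alpha_i-\mathbb E\alpha_i\big|^{u_0}\le\xi .$$

All factors lie in $[0,1]$. So we can replace $\alpha_i$ by $\Pr[\mathcal E_i]$ for all $i$ with $x\notin g_i$, at a total cost of at most $m\xi$. The remaining exponents sum to at most $1$. By Hölder's inequality, the expected product of the remaining factors is at most $\prod_{i:x\in g_i}\Pr[\mathcal E_i]^{u_i}$. ∎

### 5.2 Prescribing the Sizes

Our building block is the flag complex in nearly middle dimensions [11]. It is nearly independent, yet all its nonempty projections have almost the same size on a logarithmic scale. The appendix proves the facts we need.

**Lemma 5.3.** *Let $m<D$ and let $q$ be a prime power. Let $W_1\subset\dots\subset W_m$ be a uniformly random chain of subspaces of $\mathbb F_q^{2D}$ with $\dim W_i=D+i$.*

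1. *For nonempty $B\subseteq[m]$, the projection $W[B]$ is uniform on a set of size between $q^{c(B)}$ and $4^mq^{c(B)}$. The exponent $c(B)$ does not depend on $q$, and $|c(B)-D^2|\le mD$.*
2. *The tuple $W$ is $\sqrt{2/q}$-product.*

We combine one flag per trace, and choose the field sizes by solving a linear system.

**Lemma 5.4.** *Let $\emptyset\ne S\subseteq V$, and let $\mathcal G$ be the set of maximal traces on $S$. There is a $\delta>0$ such that the following holds for all large $n$ and all targets $M_g\in[n^{1-\delta},n]$, $g\in\mathcal G$. There is an $n^{-\delta}$-product tuple $X$ over $S$ whose projection on each trace $g$ is uniform on a set $T_g$, where*
$$\Omega(M_g)\le|T_g|\le M_g\ \text{ if }g\in\mathcal G,\qquad|T_g|\le n^{1-\delta}\ \text{ otherwise.}$$

*Proof.* Let $\mathcal T$ consist of all traces together with $\emptyset$, and let $r=|\mathcal T|-1\ge1$. We will choose a constant $D>|S|$ and positive numbers $y_j$ for $j\in\mathcal T$.

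Let $q_j$ be the largest power of two not exceeding $n^{y_j/D^2}$. Independently for each $j\in\mathcal T$, sample a flag over $\mathbb F_{q_j}$ as in Lemma 5.3, with one subspace for each variable of $S\setminus j$. Let $X_x$ be the list of the subspaces assigned to $x$.

For $g\in\mathcal T$, the projection $X[g]$ is uniform on its support $T_g$. With $K=4^{|S|(r+1)}$, we have
$$\Omega\big(n^{(Ay)_g}\big)\le|T_g|\le Kn^{(Ay)_g}.\tag{5}$$
Here $A_{gj}=0$ if $g\subseteq j$. Otherwise $A_{gj}$ is the exponent of $g\setminus j$ in flag $j$, divided by $D^2$. The matrix $A$ does not depend on $n$ or $y$. As $D\to\infty$, it tends to the matrix $A^\infty$ with $A^\infty_{gj}=1$ if $g\not\subseteq j$, and $0$ otherwise.

Let $y^0$ have all entries $1/r$. A maximal trace is contained in exactly one member of $\mathcal T$, and every other member is contained in at least two. So $(A^\infty y^0)_g=1$ for $g\in\mathcal G$, and $(A^\infty y^0)_g\le1-1/r$ otherwise.

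Let $A_{\mathcal G}$ and $A^\infty_{\mathcal G}$ be the submatrices with rows in $\mathcal G$. In $A^\infty_{\mathcal G}$, column $\emptyset$ minus column $g$ is the unit vector of $g$, for every $g\in\mathcal G$. Hence $A^\infty_{\mathcal G}$ has a right inverse $B$. For large $D$, the matrix $A_{\mathcal G}B$ is close to the identity. For $\mu\in\mathbb R^{\mathcal G}$, the vector
$$y=y^0+B(A_{\mathcal G}B)^{-1}(\mu-A_{\mathcal G}y^0)$$
then solves $A_{\mathcal G}y=\mu$. It tends to $y^0$ as $D\to\infty$ and $\mu\to\mathbf 1$. We can thus fix $D$ and $\delta_0>0$ such that, for every $\mu\in[1-\delta_0,1]^{\mathcal G}$,
$$y_j\ge\frac1{2r}\ \text{ for all }j,\qquad(Ay)_g\le1-\frac1{2r}\ \text{ for }g\notin\mathcal G .$$

Choose $0<\delta<\min\{\delta_0,1/(4rD^2)\}$, and define $\mu$ by $n^{\mu_g}=M_g/K$. For large $n$ this $\mu$ is in the permitted range, and (5) gives the size bounds.

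Conditioning on coordinates of $X$ conditions each flag separately, so the flags remain independent. By Lemma 5.3(2) and Witsenhausen's theorem, $X$ is $\gamma$-product for
$$\gamma=\max_j\sqrt{2/q_j}\le2n^{-1/(4rD^2)}\le n^{-\delta}.\qquad∎$$

### 5.3 The Hard Instance

Fix one $u$ for each type of certificate, and let $u_0$ be the least positive entry among these vectors. Let $\delta\le1/2$ satisfy Lemma 5.4 for all nonempty $S$; the lemma remains true when $\delta$ decreases. Set $\epsilon=\delta u_0/2$, which depends only on $\mathcal H$.

From now on $\mathbf N$ is a vector of size *bounds*. We assume that $n=\sum_eN_e$ is large and that
$$p\le n^\epsilon,\qquad N_e\ge n^{1-\epsilon}\ \text{ for all }e.\tag{6}$$

Take a certificate $(S,u,v)$ of value $L^*$, with $u$ among the fixed vectors. For each maximal trace $g$, put
$$M_g=\min_{f:\,f\cap S=g}\frac{N_f}{p^{v(f\setminus S)}}\ \in[n^{1-\delta},n].$$
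Let $X$ be given by Lemma 5.4. For $x\notin S$, let $Z_x$ be uniform on $[p_x]$, where $p_x=\lfloor p^{v_x}\rfloor$, independently of everything else. Define
$$R_e=T_{e\cap S}\times\prod_{x\in e\setminus S}[p_x].$$
If $e\cap S$ is maximal, then $|R_e|\le N_e$ by the choice of the targets. Otherwise $|R_e|\le n^{1-\delta}p\le N_e$.

The random tuple $(X,Z)$ is always an answer. The *mass* of a set of answers is its probability under this distribution.

We use Friedgut's inequality [8]. Let $z$ range over a finite product set whose coordinates $x$ all have $u(x)\ge1$. Let $F_e\ge0$ be a function of $z_e$, the restriction of $z$ to its coordinates in $e$. Then
$$\sum_z\prod_eF_e(z_e)^{u_e}\le\prod_e\Big(\sum_{z_e}F_e(z_e)\Big)^{u_e}.$$

**Lemma 5.5.** *There is a constant $c_1>0$ such that, whenever $A_e\subseteq R_e$ and $|A_e|\le c_1L^*$ for all $e$, the join of the $A_e$ has mass at most $1/(3p)$.*

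*Proof.* All products over edges below are over those with $u_e>0$. Let $F_e(z_e)$ count the tuples of $A_e$ that agree with $z$ on $e\setminus S$. By (C2) and Lemma 5.2, the probability of the join given $Z=z$ is at most
$$\prod_e\Big(\frac{F_e(z_e)}{|T_{e\cap S}|}\Big)^{u_e}+O(n^{-2\epsilon}).$$
For large $n$, the error term is at most $1/(4p)$.

Coordinates with $p_x=1$ are constant and can be ignored. The others have $v_x>0$, so $u(x)\ge1$ by (C3). Friedgut's inequality gives
$$\sum_z\prod_eF_e(z_e)^{u_e}\le(c_1L^*)^{|u|}.$$

If $u_e>0$, all edges with trace $e\cap S$ are active. Hence $M_{e\cap S}\ge L^*p^{v(e\cap S)}$. Using (C3) again,
$$\prod_e|T_{e\cap S}|^{u_e}=\Omega\Big((L^*)^{|u|}\,p^{\sum_{x\in S}v_xu(x)}\Big)=\Omega\big((L^*)^{|u|}\,p^{v(S)}\big).$$

Finally, $Z$ is uniform on $\Omega(p^{v(V\setminus S)})$ values. Averaging over $z$ and using $v(V)=1$, the mass is at most $O(c_1^{|u|}/p)+1/(4p)$. Since $|u|\ge1$, a small enough $c_1$ proves the lemma. ∎

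The *view* of a machine is the bit string that records its initial data and everything it receives. Its output is determined by its identity, its view and the random bits. To handle algorithms that are not tuple-based, we pass to a random subinstance, as in [17].

**Theorem 5.6.** *For every $\mathcal H$ there are $\epsilon,c>0$ such that the following holds for all $\mathbf N$ and $p$ that satisfy (6) with $n$ large enough, and for any number of rounds.*

1. *On some instance with $|R_e|\le N_e$, every correct run of a tuple-based algorithm has a machine that obtains more than $cL^*$ input tuples.*
2. *No randomized algorithm can, on every instance with $|R_e|\le N_e$, with probability at least $2/3$, both output the join and keep every view within $cL^*$ bits.*

*Proof.* **(1)** If each machine obtains at most $c_1L^*$ tuples of the instance above, then by Lemma 5.5 the outputs have total mass at most $1/3$.

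**(2)** Form an instance $I$ by keeping each input tuple independently with probability $\beta=1-1/(10|E|)$. The expected mass of the lost answers is at most $1/10$. With probability at least $4/5$, the answers of $I$ therefore have mass at least $1/2$.

Suppose that such an algorithm exists. Fix its random bits so that it succeeds with probability at least $2/3$ over $I$. There are at most $p2^{cL^*+1}$ pairs of a machine and a permitted view. Each pair determines a set of outputs. Let $J$ be the set of their projections on the edges, each tagged with its edge. If the pair occurs in a correct run, then $J\subseteq I$.

We have $\Pr[J\subseteq I]\le\beta^{|J|}$. So the probability that some pair has both $J\subseteq I$ and $|J|>c_1L^*$ is at most
$$p\,2^{cL^*+1}\beta^{c_1L^*}.$$
Since $L^*\ge n^{1-2\epsilon}$, this is below $1/10$ for small $c$ and large $n$.

With probability at least $2/3-1/5-1/10>0$, three things hold together: the run is correct, the answers of $I$ have mass at least $1/2$, and every machine has $|J|\le c_1L^*$. By Lemma 5.5, the outputs then have mass at most $1/3$, a contradiction. ∎

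The values in the hard instance can be renamed to integers at most $n$, so bits and words differ by a factor $O(\log n)$. Since $L^*$ is monotone in $\mathbf N$ and $\epsilon\le1/4$, Theorems 4.5 and 5.6 combine as follows.

**Corollary 5.7.** *Under (6), the optimal worst-case load of constant-round algorithms on instances with $|R_e|\le N_e$ is $\tilde\Theta(L^*+n/p)$, and two rounds attain it.*

**Discussion.** The lower bound needs some condition on the sizes. Consider $R_1(x,y),R_2(x),R_3(y),R_4(z)$ with sizes $N,N^{1/3},N^{1/3},N$, and let $p\le N^{1/3}$. The certificate with $S=V$, $u_1=u_4=1$ and $v_x=v_z=1/2$ shows that $L^*\ge N/\sqrt p$. However, after $R_2$ and $R_3$ are broadcast, at most $N^{2/3}$ tuples of $R_1$ survive. Broadcasting these computes the join with load $O(N/p)$.

## 6 Conclusion

For $n\ge p^3$, two rounds suffice to evaluate any join with load $\tilde O(L^*+n/p)$, which is never worse than the κ-Join bound. Under condition (6), no constant number of additional rounds lowers the worst-case load by more than a polylogarithmic factor. We have not determined the optimal load when some relations are much smaller than $n^{1-\epsilon}$, or when $p>n^\epsilon$. We also leave open whether two rounds suffice under the assumption $n\ge p^{1+\delta}$ alone.

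## A Missing Proofs

### A.1 Section 2

*Proof of Lemma 2.1.* Let $Y$ be the number of tuples that hit the cell. Condition on the event that given tuples $t_1,\dots,t_{i-1}$ hit it. For $t\in T$, let $U$ be the set of variables $x$ with $t[x]\in\{t_1[x],\dots,t_{i-1}[x]\}$. Then $t$ hits the cell with conditional probability $\prod_{x\in A\setminus U}1/p_x$.

At most $(i-1)^{|U|}B\prod_{x\in A\setminus U}p_x$ tuples have a given $U$. Summing over $U$, the conditional expectation of $Y$ is at most $Bi^{|A|}$. Expanding $Y^j$ as a sum over sequences of tuples gives $\mathbb EY^j\le(Bj^{|A|})^j$. By Markov's inequality, $\Pr[Y>2Bj^{|A|}]\le2^{-j}$. Take $j=\Theta(\log n)$. ∎

### A.2 Section 3

*Proof of the claims in Example 1.* Write $u_i$ for the weight of $e_i$. By (1), a certificate with $|u|\le2$ has value at most $N/p^{1/2}$. We determine when $|u|>2$ is possible under (C1) and (C2).

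Suppose that $x\in S$. Then $u_1+u_4\le1$ and $u_5=0$. Also $u_2+u_3\le1$, by (C2) if $c\in S$ and by (C1) otherwise. So $|u|\le2$.

Suppose that $x\notin S$. Then $u_4+u_5\le1$, and this sum is zero unless $z\in S$. Also $u_1+u_2+u_3\le3/2$, and this sum exceeds $1$ only if $a,b,c\in S$ and all three weights are positive.

Thus $\kappa=5/2$, and $|u|>2$ forces $S=\{a,b,c,z\}$ with all five edges active. Every variable lies in two edges, so $\sum_iv(e_i)=2$. The geometric mean of the five numbers $N_{e_i}/p^{v(e_i)}$ is therefore $N/p^{9/20}$, which bounds the value.

If also $v_x=0$, a value above $N/p^{1/2}$ would require $v_a+v_b+v_c<3/4$ and $v_z<1/4$. This contradicts $v(V)=1$. ∎

### A.3 Section 5

*Proof of Lemma 5.3.* **(1)** The general linear group acts transitively on chains of given dimensions, so $W[B]$ is uniform. The number of $b$-dimensional subspaces of $\mathbb F_q^a$ lies between $q^{b(a-b)}$ and $4q^{b(a-b)}$. If the dimensions in $B$ are $d_1<d_2<\cdots$ and $d_0=0$, the size bounds therefore hold with
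$$c(B)=\sum_i(d_i-d_{i-1})(2D-d_i).$$
The first term lies in $[D^2-m^2,D^2]$. The others are nonnegative and sum to at most $mD$.

**(2)** Condition on some members of the chain. Two other members are independent if a conditioned member lies between them. Otherwise they form a uniformly random nested pair of subspaces, of dimensions $0<a<b<w$, in a quotient space of dimension $w$. The larger one can be sampled through an intermediate subspace of dimension $a+1$. Conditional expectation does not increase variance, so it suffices to treat $b=a+1$.

Let $\sigma_a$ be the squared maximal correlation for dimensions $a$ and $a+1$, so that $\sigma_0=0$. It is the largest eigenvalue, on mean-zero functions, of the up-down walk on $a$-dimensional subspaces. It is also that of the down-up walk on $(a+1)$-dimensional subspaces.

For $a\ge1$, let $G$ be the symmetric walk that moves from an $a$-dimensional subspace to a uniformly random one meeting it in dimension $a-1$. The up-down and down-up walks on $a$-dimensional subspaces are both convex combinations of the identity and $G$. Since $G\preceq I$, the down-up walk dominates $G$. So the eigenvalues of $G$ on mean-zero functions are at most $\sigma_{a-1}$.

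The up-down walk stays in place with probability $(q-1)/(q^{a+1}-1)\le q^{-a}$. Hence $\sigma_a\le q^{-a}+\sigma_{a-1}$, and
$$\sigma_a\le\sum_{i\ge1}q^{-i}\le\frac2q.\qquad∎$$
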